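# Rigidity and Flexibility of Selection Bias: A Complete Criterion for Generic Recovery in Smooth Causal Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Hospital databases describe selected patients, whereas a causal model should describe the general population. We determine which population probabilities can be recovered generically from any number of databases, each filtered by any number of unknown selection mechanisms. We assume that the causal graph and the parents of the selection variables are known, and that every database records all the other variables. These variables range over an interval. Densities and selection probabilities are smooth and positive, with no parametric form.

For every posterior probability or conditional causal effect, a polynomial-time graphical test decides between two cases. Either the query is determined for a generic (Baire-residual) set of populations, whatever the selection probabilities, or it is undetermined on an open dense set. The first case includes graphs in which one biased database determines the whole population. The second involves a relay phenomenon: separate selection criteria can imitate a joint criterion through the fine structure of a shared variable. We also determine exactly when a smooth network under selection obeys no constraint other than factorization.

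**Keywords:** Bayesian networks, selection biases, combining knowledge, generic identifiability, convex integration.

## 1. Introduction

Druzdzel and Díez (2003) asked when data from a subpopulation can be used to quantify a causal network, and gave two answers. The table of a node that is not an ancestor of the selection variable can be copied into the general-population model. If the graph is *linearly ordered* for the selection variable, so that neither this variable nor any of its ancestors has two non-adjacent parents, then the subpopulation obeys the original graph. They recommended building general-population models, but noted that the remaining parameters are hard to obtain.

Later work asked which quantities can be recovered for every distribution compatible with the graph. With one biased source, $\Pr(y\mid x)$ is recoverable in this sense exactly when $X$ d-separates $Y$ from the selection variable (Bareinboim et al., 2014). Causal effects were treated by Bareinboim and Tian (2015) and, in ancestral graphs, by Chen and Mooij (2026). Under this definition, one exceptional population suffices to make a query unrecoverable.

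The closest precedent for our work is Evans and Didelez (2015). They showed, for discrete variables, that an independence destroyed by selection can generically reveal the selection mechanism. For continuous variables, related results assume a completeness condition on an instrument (D'Haultfœuille, 2010) or restrict the class of distributions (Qiu et al., 2026). The constraints that survive selection were studied by Lauritzen (1999), Armen and Evans (2018), and Carey et al. (2025). None of these papers gives a necessary and sufficient graphical condition for generic recovery in nonparametric networks.

We give such a condition for fully recorded networks of continuous variables with smooth positive densities. It rests on two theorems. A *rigidity* theorem shows that, generically, all ambiguity is confined to certain chains of nodes, which generalize the linearly ordered graphs. A *flexibility* theorem shows that every ambiguity along these chains is approximated by smooth populations that reproduce the data exactly. Its proof adapts the iteration of rapidly oscillating corrections that Nash (1954) introduced for isometric embeddings, together with smoothing at each stage (Nash, 1956).

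Section 2 fixes the assumptions, and Section 3 shows the two phenomena in small examples. Section 4 states the theorems and the algorithm. Section 5 discusses their scope. The proofs are in the Appendix.

Throughout, the nodes are $V=\{1,\dots,n\}$, numbered with parents before children. We write $\mathrm{pa}(v)$ for the parents of $v$, $\mathrm{fam}(v)=\mathrm{pa}(v)\cup\{v\}$ for its family, and $x_F$ for the values of the variables in $F$.

## 2. Conceptual Framework

The assumptions of this section apply to all our theorems.

### 2.1 Networks of Continuous Variables

Each variable takes values in $[0,\pi]$, and integrals are taken with respect to the uniform probability measure. A function is *smooth* if it extends to a $C^\infty$ function that is even and $2\pi$-periodic in each variable. This convention at the endpoints lets us use cosine series. A *cosine product* is a function $\prod_v\cos(k_vx_v)$ with integers $k_v\ge0$, and its degree is $\max_v k_v$. A *cosine polynomial* is a finite linear combination of cosine products.

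A *table* for $v$ is a positive continuous function $p_v(x_{\mathrm{fam}(v)})$ with $\int p_v\,dx_v=1$. A *population* is a density $P=\prod_v p_v$.

The smooth populations form a Baire space under uniform convergence of each derivative of the tables. A property holds for *generic* $P$ if it holds outside a countable union of nowhere dense subsets of this space.

A *query* is a function
$$q=\Pr(x_Y\mid \mathrm{do}(x_Z),x_E),$$
where $Y$, $Z$ and $E$ are disjoint and $Y\neq\emptyset$. It is computed by deleting the tables of $Z$, fixing $x_Z$, and conditioning on $x_E$.

Populations *converge weakly* if $\int\varphi\prod_{v\notin Z}p_v\,dx_{V\setminus Z}$ converges to its value for the limit population, for every $Z$, every $x_Z$, and every smooth $\varphi$.

### 2.2 Sources and Selection Variables

Source $j$ has binary childless selection variables $S_{j1},S_{j2},\dots$ with known parent sets $A_{ji}\subseteq V$. An individual is recorded, with all of $x_V$, when these variables all equal 1. The source therefore reveals the density
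$$Q_j\propto P\prod_i w_{ji}(x_{A_{ji}}).$$
The selection probabilities $w_{ji}$ are smooth, positive, unknown, and unrelated to one another. The fraction of the population that is selected is also unknown.

A *complex* is a nonempty collection of subsets of $V$, called faces, that is closed under taking subsets. A positive function *factorizes over* a complex $K$ if it is a product of positive functions $f_F(x_F)$ with $F\in K$. Define the interactions of a function $g$ by
$$I_Fg=\sum_{F'\subseteq F}(-1)^{|F\setminus F'|}\,g(x_{F'},0). \tag{1}$$
Then $g=\sum_F I_Fg$, and $I_Fg=0$ whenever $g$ does not depend on some variable in $F$. Hence $f$ factorizes over $K$ exactly when $I_F\log f=0$ for all $F\notin K$. The factors can be chosen as regular as $f$.

Let $\mathcal A_j$ consist of $\emptyset$ and the subsets of the sets $A_{ji}$. Another population $P'$ can produce $Q_j$ exactly when $P'/P$ factorizes over $\mathcal A_j$. Indeed, we can divide the $w_{ji}$ by the factors and rescale them to be at most 1. By Equation 1, the sources together act through the single complex
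$$\mathcal A=\bigcap_j\mathcal A_j .$$

**Definition 1** *A rival of $P$ is a population $P'$ such that $P'/P$ factorizes over $\mathcal A$. A query is determined at $P$ if it is the same for all rivals of $P$.*

This notion does not depend on the true selection probabilities. Our positive results allow rivals that are merely continuous, and our negative results produce smooth rivals.

## 3. What Selected Data Reveal and Conceal

### 3.1 A Bias That Corrects Itself

We first illustrate the idea of Evans and Didelez with counts. Two independent diseases cause a symptom, $D_1\to S\leftarrow D_2$, and admission depends only on $S$. Table 1 gives the hospital records.

| | $D_2$ mild | $D_2$ moderate | $D_2$ severe |
|---|---|---|---|
| $S$ present, $D_1$ present | 1250 | 900 | 900 |
| $S$ present, $D_1$ absent | 450 | 1350 | 2700 |
| $S$ absent, $D_1$ present | 25 | 12 | 2 |
| $S$ absent, $D_1$ absent | 441 | 243 | 126 |

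Table 1: Records of a hospital that selects on the symptom.

In the hospital, the prevalence of $D_1$ is 0.368 and the sensitivity of $S$ is 0.987. The d-separation criterion declares neither population value recoverable.

**Analysis of the example.** Give weight $t$ to the patients without the symptom, and sum over $S$. The correct weight must make the diseases independent. Two minors of the resulting $2\times3$ table are $27(t-50)(29t-950)$ and $108(t-50)(21t-550)$, so $t=50$. The population prevalence is therefore 0.10 and the sensitivity is 0.61.

### 3.2 Two Criteria That Act as One

Now let the three variables be continuous, with values $x_1,x_2,s$. A patient must pass two filters, one depending on $(x_1,s)$ and the other on $(x_2,s)$. Neither filter sees both diseases, so one might again hope to exploit their independence. Consider, however, weights proportional to
$$1+\tfrac12\cos x_1\cos\lambda s\qquad\text{and}\qquad 1+\tfrac12\cos x_2\cos\lambda s,$$
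where $\lambda$ is a large integer.

**Analysis of the example.** The product of the weights is $1+\frac18\cos x_1\cos x_2$ plus terms that oscillate rapidly in $s$. Against any smooth table for $S$, those terms integrate to $O(\lambda^{-N})$ for every $N$. The two filters thus imitate a filter on $(x_1,x_2)$, with the symptom acting as a relay. Such a filter can cancel the dependence that selection induces between the diseases.

### 3.3 Discussion

A general criterion must account for both examples. The difficulty lies in the small error left by a relay. This error depends on all the parents of the relaying node, and it may suffice to expose the selection. Sometimes it can be removed by a second relay, which in turn relies on the first. We will see that such circular arrangements succeed, so the criterion is a greatest fixed point.

## 4. How to Decide What the Sources Determine

### 4.1 Loose Nodes

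**Definition 2** *Given a complex $K$, a node $v$ is $K$-loose if $\mathrm{pa}(v)\in K$, or if it has a $K$-loose parent $u$ with $\mathrm{pa}(v)\subseteq\mathrm{fam}(u)$.*

Such a parent $u$ is necessarily the last parent of $v$. For $K=\{\emptyset\}$, induction shows that $v$ is $K$-loose exactly when the graph is linearly ordered for $v$.

**Definition 3** *Let $L\subseteq V$. The reach of $v\in L$ is defined, starting from the last node, by*
$$T_v=\{b\in\mathrm{fam}(v):\ \{v,b\}\in\mathcal A,\ \text{or}\ \{v,b\}\subseteq T_w\ \text{for a child}\ w\in L\ \text{of}\ v\}.$$
*The complex $K_L$ consists of $\mathcal A$ and all subsets of the sets $T_v$, $v\in L$.*

The reach contains the variables that can be linked through $v$ when the nodes of $L$ may act as relays. It is nonempty exactly when $\{v\}\in\mathcal A$, and then it contains $v$. Directly from the definition,
$$v\in L,\quad F\in K_L,\quad v\in F\subseteq\mathrm{fam}(v)\quad\Longrightarrow\quad F\subseteq T_v. \tag{2}$$

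The algorithm is as follows:

1. Set $L\leftarrow V$.
2. Compute the reaches, and replace $L$ by the set of $K_L$-loose nodes.
3. Repeat step 2 until $L$ does not change.

Step 2 is monotone in $L$, so the sets decrease, and at most $n$ rounds change $L$. Only membership tests in $\mathcal A$ are needed, so the running time is polynomial in the size of the graph and the lists $A_{ji}$.

Let $L^*$ be the final set, and call its members *loose*. Put $K^*=K_{L^*}$. Unless another set $L$ is specified, reaches refer to $L^*$.

Each loose node $u$ starts a *chain* of loose nodes $u_0=u,u_1,\dots,u_m$. Here $u_{i+1}$ is the last parent of $u_i$, and $u_m$ is the first member whose parent set lies in $K^*$. A positive continuous function $g_0(x_{\mathrm{fam}(u)})$ can be *absorbed* along this chain:
$$g_{i+1}=\int p_{u_i}\,g_i\,dx_{u_i},\qquad p'_{u_i}=p_{u_i}\,\frac{g_i}{g_{i+1}}\qquad(0\le i\le m). \tag{3}$$
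The resulting population satisfies $Pg_0=P'g_{m+1}$, where $g_{m+1}$ is a function on a face of $K^*$. This is the familiar propagation of evidence by arc reversal (Shachter, 1986).

**Definition 4** *The chain of a loose node $u$ is active if $\{u\}\in\mathcal A$. A move is the absorption of a function $g_0(x_{T_u})$ along an active chain.*

### 4.2 The Populations Compatible with the Sources

**Theorem 5 (Rigidity)** *For generic smooth $P$, every rival of $P$ is obtained from $P$ by at most $n$ moves.*

**Theorem 6 (Flexibility)** *For every smooth $P$, every population obtained from $P$ by finitely many moves with smooth functions is a weak limit of smooth rivals of $P$.*

A move need not itself produce a rival, because $K^*$ may be larger than $\mathcal A$. The rivals in Theorem 6 nevertheless reproduce every source exactly.

### 4.3 The Criterion

Fix a query. Let $W$ contain the nodes with a directed path to $Y\cup E$ that avoids $Z$, including paths of length zero. Join two nodes of $W\setminus E$ when both belong to the family of some node of $W$. Let $R$ be the union of the connected components that meet $Y$.

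For an active chain, put $B_0=T_{u_0}$ and $B_{i+1}=\mathrm{pa}(u_i)$. A *run* is a maximal segment $u_j,\dots,u_l$ of the chain that lies in $W$. Its *ends* are the sets $B_j$ and $B_{l+1}$.

**Theorem 7** *Under the assumptions of Section 2:*

*(a) If no end of a run meets $R$, the query is determined at generic smooth $P$.*

*(b) Otherwise, every $P$ in an open dense set of smooth populations has a smooth rival for which the query is different.*

**Corollary 8** *A causal effect $\Pr(x_Y\mid\mathrm{do}(x_Z))$ is generically determined iff no active chain meets $W$. A table $p_v$ is generically determined iff $v$ lies on no active chain. The whole population is generically determined iff no loose node $v$ has $\{v\}\in\mathcal A$.*

**Proof** If $E=\emptyset$, then $R=W$, and the end $B_j$ of a run contains $u_j$. For the other two claims, take $Y=\{v\}$ with $Z=\mathrm{pa}(v)$, and then $Y=V$. ∎

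In the first example of Druzdzel and Díez, $D\to S$ with selection on $S$, the only active chain is $(S,D)$. Prevalence and sensitivity are lost. For $\Pr(d\mid s)$ we have $R=\{D\}$ and ends $\{S\}$ and $\emptyset$, so this posterior is determined. Table 2 treats the graph of Section 3.

| Sources | Tables generically determined |
|---|---|
| One source, selected on $\{S\}$ | all |
| One source, selected on $\{D_1,S\}$ | those of $D_2$ and $S$ |
| One source, with filters on $\{D_1,S\}$ and $\{D_2,S\}$ | none |
| Two sources, one for each of these filters | all |

Table 2: The criterion for $D_1\to S\leftarrow D_2$.

To see why the algorithm iterates, let $S_1$ have parents $D_1,D_2$, and let $S_2$ have parents $D_1,D_2,S_1$. Take one source with filters on $\{S_1,S_2\}$, $\{D_1,S_2\}$ and $\{D_2,S_1\}$. The relay at $S_2$ brings $D_1$ into the reach of $S_1$. This makes $S_1$ loose, which in turn makes $S_2$ loose, and both tables are lost.

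Now give $S_2$ one more parent, a root $D_3$ that no filter sees. The first round removes $S_2$ from $L$, and the second removes $S_1$. Both tables become generically determined.

In Theorem 7(a), "generic" cannot be replaced by "open and dense." In the first row of Table 2, if the table of $S$ is a cosine polynomial, then $P\cdot(1+\frac12\cos\lambda s)$ is a rival for large $\lambda$. Such populations are dense.

### 4.4 The Subpopulation Model

For a single source, let $\mathcal M$ be the set of smooth densities $Ph$, where $P$ is a smooth population and $h$ factorizes over $\mathcal A$. It is contained in the *hierarchical model*, which consists of the smooth positive densities that factorize over the complex generated by $\mathcal A$ and the families. Armen and Evans (2018) proved this inclusion for categorical variables and showed that it can be strict.

**Theorem 9** *Let $B\subseteq V$. The model $\mathcal M$ is closed under reweighting by all smooth positive functions of $x_B$ iff $B\in K^*$ or $B$ is contained in the family of a loose node. Consequently, $\mathcal M$ equals the hierarchical model iff every node is loose.*

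For $\mathcal A=\{\emptyset\}$, the first statement is the smooth version of Theorem 4 of Druzdzel and Díez, together with its converse.

## 5. Conclusions

Linearly ordered graphs are convenient for modeling a subpopulation because selection leaves no trace in them. For the same reason, they are where information about the general population is lost. For fully recorded smooth networks, we have shown that relays are the only further source of generic ambiguity. Every table outside the active chains is generically determined, however strongly it is biased in each database.

These are identification results. They provide neither an estimator nor a rate of convergence, and the example at the end of Section 4.3 shows that recovery can be unstable. Genericity is topological, and we do not claim probability one under any particular prior. Hidden variables, selection probabilities equal to zero, and an unknown graph lie outside the theorems.

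## Appendix. Proofs

### A.1 Proof of Theorem 5

**Proposition 10** *Let $K$ be a complex. If $F\notin K$ is contained in the family of a $K$-loose node, then the last element $t$ of $F$ is $K$-loose and $F\subseteq\mathrm{fam}(t)$.*

**Proof** Take the earliest $K$-loose $u$ with $F\subseteq\mathrm{fam}(u)$. If $u\notin F$, then $F\subseteq\mathrm{pa}(u)$, so $\mathrm{pa}(u)\notin K$. The family of a $K$-loose parent of $u$ then contains $F$, contrary to the choice of $u$. Thus $u\in F$, and $u=t$. ∎

The next proof ends with a parameter count of the kind used for superpositions of functions (Vitushkin, 1954).

**Proposition 11** *Fix $L\subseteq V$. For generic $P$, a rival that changes no table outside $L$ changes only tables of $K_L$-loose nodes.*

**Proof** Write $K=K_L$, and take reaches relative to $L$. Let $P'$ be such a rival, and put $r_w=p'_w/p_w$. Let $C\subseteq L$ be the set of nodes that are changed but are not $K$-loose, and suppose $C\ne\emptyset$. We derive an equation and then show that generic populations cannot satisfy it.

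*Step 1: vanishing interactions.* The function $H=\prod_{w\in C}r_w$ equals $P'/P$ divided by the ratios $r_u$ of the $K$-loose nodes. Fix $w\in C$, and let $F$ satisfy
$$F=\mathrm{pa}(w),\qquad\text{or}\qquad w\in F\subseteq\mathrm{fam}(w)\ \text{ and }\ F\not\subseteq T_w. \tag{4}$$
Then $F\notin K$, by Definition 2 in the first case and by (2) in the second. By Proposition 10, $F$ lies in the family of no $K$-loose node, since otherwise $w$ would be $K$-loose. Hence $I_F\log H=0$.

*Step 2: the equation.* Every $w\in C$ has a last parent $\ell(w)$. Call $w$ *blocked* unless $\ell(w)\in C$ and $\mathrm{pa}(w)\subseteq\mathrm{fam}(\ell(w))$. The first node of $C$ is blocked. Choose a blocked $v$ with $t=\ell(v)$ as large as possible, and put $C^+=\{w\in C:w>t\}$.

We claim that there are positive continuous functions $a_w(x_{T_w})$, $w\in C^+$, such that $r_w=\Psi_w/m_w$, where
$$\Psi_w=a_w\prod_{w'\in C^+:\ \ell(w')=w}m_{w'},\qquad m_w=\int p_w\Psi_w\,dx_w. \tag{5}$$
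No node of $C$ whose last parent exceeds $t$ is blocked. Therefore $\Psi_w$ depends only on $x_{\mathrm{fam}(w)}$. For the same reason, if the claim holds for all nodes of $C$ after some $u\ge t$, their product telescopes:
$$\prod_{w'\in C,\ w'>u}r_{w'}=\prod_{w'\in C,\ w'>u}a_{w'}\Big/\prod_{w'\in C,\ w'>u,\ \ell(w')\le u}m_{w'}. \tag{6}$$

We prove the claim by downward induction on $w$. By (6) with $u=w$, the function $H$ is the product of

- $r_w/\prod_{\ell(w')=w}m_{w'}$, which depends only on $x_{\mathrm{fam}(w)}$;
- a function that factorizes over $K$;
- a function that does not depend on $x_w$.

By Step 1, every nonzero interaction of the logarithm of the first factor that involves $w$ lies within $T_w$. This factor is therefore $a_w(x_{T_w})$ times a function of $x_{\mathrm{pa}(w)}$. Since $\int p_wr_w\,dx_w=1$, the latter function is $1/m_w$. The claim follows.

Now put $B=\mathrm{pa}(v)$ and use (6) with $u=t$. As $v$ is blocked, no $w\in C$ with $w\le t$ has $B\subseteq\mathrm{fam}(w)$. Step 1 gives
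$$I_B\log M=0,\qquad\text{where}\quad M=\prod_{w\in C^+,\ \ell(w)\le t}m_w. \tag{7}$$
The table $p_v$ enters $M$ only through the factor $m_v$, and it does not enter $\Psi_v$.

Since $r_v\not\equiv1$, the function $\Psi_v$ depends on $x_v$. So there are integers $j,c\ge1$ and an open box $O\subseteq[0,\pi]^B$ with rational corners such that
$$1/c\le a_w\le c\ \text{ for all } w,\qquad |\beta|\ge1/c\ \text{ on } O,\qquad\text{where}\quad\beta=\int\cos(jx_v)\Psi_v\,dx_v. \tag{8}$$

There are countably many choices of $(C,v,j,c,O)$. Fix one. Let $\mathcal Z$ be the set of smooth populations for which some continuous functions $a_w$ satisfy (7) and (8), with $\Psi_w$ and $m_w$ defined by (5). It remains to show that $\mathcal Z$ is nowhere dense.

*Step 3: few parameters.* Any nonempty open set of smooth populations contains one, $P^0$, whose tables are cosine polynomials. For these tables, each of $\Psi_w$, $m_w$ and $\beta$ has the form
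$$\sum_i\kappa_i(x)\prod_{F\in K}f_{iF}(x_F). \tag{9}$$
Here the $\kappa_i$ form a finite list of products of univariate functions, and this list does not depend on the $a_w$. The $f_{iF}$ are bounded in terms of $c$ and $P^0$. Only variables in $\mathrm{fam}(w)$ occur in the expression for $\Psi_w$, and only variables in $\mathrm{pa}(w)$ occur in that for $m_w$.

To see this, use downward induction. Products preserve the form (9). In each term of $p_w\Psi_w$, the factors $f_{iF}$ with $w\in F$ depend only on $x_{T_w}$, by (2). Integration over $x_w$ turns them into one bounded function on the face $T_w\setminus\{w\}$. The same applies to $\beta$.

Choose a product grid $\Gamma\subseteq O$ with $N$ points per side, and set the variables outside $B$ to 0. Because $B\notin K$, each $f_{iF}$ is evaluated at no more than $N^{|B|-1}$ points.

*Step 4: many equations.* For $\tau\in\mathbb R^\Gamma$, let $G_\tau(x_B)$ be a cosine polynomial that equals $\tau$ on $\Gamma$ and depends linearly on $\tau$. Define $P^\tau$ by adding $\cos(jx_v)G_\tau$ to the table $p^0_v$. For small $\tau$, this is a population in the given open set. On $\Gamma$, the change replaces $m_v$ by $m_v^0+\tau\beta$, where $m_v^0$ is computed from $P^0$. Equation 7 then gives, for $x\in\Gamma$,
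$$\tau(x)=\frac1{\beta(x)}\left[\frac{\prod_{F\subsetneq B}M(x_F,0)^{\pm1}}{\prod_{w\ne v}m_w(x,0)}-m_v^0(x)\right]. \tag{10}$$
The signs come from (1), and $w$ ranges over the other factors of $M$.

Regard the values $M(x_F,0)$ and the values of the $f_{iF}$ as free parameters. There are $O(N^{|B|-1})$ of them, with a constant independent of $N$. The right side of (10) is a fixed rational map from these parameters to $\mathbb R^\Gamma$. For large $N$, its image has measure zero.

Suppose that $P^\tau$ is a limit of members of $\mathcal Z$. Their functions $a_w$, used with the tables of $P^\tau$, satisfy (10) up to errors tending to zero. The parameters are bounded, and the denominators stay away from zero. Passing to a convergent subsequence shows that $\tau$ lies in the image of the rational map. Hence some small $\tau$ gives a population outside the closure of $\mathcal Z$. ∎

**Proof [Theorem 5]** Apply Proposition 11 to each round of the algorithm. For generic $P$, every rival $P'$ changes only loose nodes. Also, $P'/P$ factorizes over $K^*$.

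Let $v$ be the last changed node. The interactions of $\log r_v$ that involve $v$ are those of $\log(P'/P)$, so by (2) they lie within $T_v$. Thus $T_v\neq\emptyset$ and $r_v=g_0(x_{T_v})/\int p_vg_0\,dx_v$ for some $g_0$. The move with this $g_0$ gives a population $P_1$ that differs from $P'$ only at loose nodes before $v$. The ratio $P'/P_1$ still factorizes over $K^*$, so we can repeat this paragraph with $P_1$ in place of $P$. ∎

### A.2 Proof of Theorem 6

**Proposition 12** *Let $P$ be a smooth population, and let $f$ be a smooth positive function that factorizes over $K^*$. Then $P$ is a weak limit of smooth populations $P'$ for which $Pf/P'$ factorizes over $\mathcal A$.*

**Proof** Between stages of the construction we maintain an identity
$$Pf=P'h\Big/\prod\rho. \tag{11}$$
Here $h$ factorizes over $\mathcal A$. Each $\rho$, called a *debt*, is a smooth positive function on a face of $K^*$. Initially $P'=P$ and $h=1$, and the debts are the reciprocals of the factors of $f$.

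*Step 1: splitting a debt.* Let $\rho$ be a cosine polynomial on a set $F\subseteq T_v$ that contains $v$ and another node $b$. Write
$$\rho=1+\sum_{i=1}^{d}c_i\cos(j_ix_b)\,\varphi_i,$$
where the $\varphi_i$ are cosine products on $F\setminus\{b\}$. For an integer $\lambda$, put
$$\rho'=1+\sum_i|c_i|^{1/2}\cos(j_ix_b)\cos(i\lambda x_v),\qquad
\rho''=1+2\sum_i\mathrm{sgn}(c_i)|c_i|^{1/2}\varphi_i\cos(i\lambda x_v).$$
These are functions on $\{v,b\}$ and $F\setminus\{b\}$. The identity $2\cos\alpha\cos\alpha'=\cos(\alpha-\alpha')+\cos(\alpha+\alpha')$ gives
$$\rho'\rho''=\rho+\sum_{i=1}^{2d}e_i\cos(i\lambda x_v), \tag{12}$$
where the $e_i$ are cosine polynomials of degree at most that of $\rho$.

Let $z=\int p'_v\,\rho'\rho''/\rho\;dx_v$, and replace the current table $p'_v$ by $p_v^+=p'_v\rho'\rho''/(\rho z)$. Then
$$p'_v/\rho=p_v^+\,z/(\rho'\rho'').$$
So the debt $\rho$ is exchanged for two debts, $\rho'$ and $\rho''$, and a *remainder* $z(x_{\mathrm{pa}(v)})$ in the numerator of (11). Positivity is checked below.

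*Step 2: one stage.* A stage has a large integer parameter $\Lambda$ and three parts.

1. Replace each debt $\rho$ by its cosine series $\bar\rho$ truncated at degree $\Lambda$. Set aside the remainder $\bar\rho/\rho$.
2. Transfer to $h$ each debt on a face of $\mathcal A$. Regard any other debt as a function on some $T_v$, and split it at $v$ until only functions on pairs $\{v,b\}\subseteq T_v$ remain. By Definition 3, each pair belongs to $\mathcal A$ or lies in $T_w$ for a loose child $w$. In the first case transfer the debt to $h$, and in the second repeat at $w$.
3. Absorb each remainder $z$ along the chain of its node, using (3). All remainders now lie on faces of $K^*$. Multiply together those on the same face, and take the reciprocals as the debts of the next stage.

By acyclicity, each initial debt causes at most $s_0$ splits in part 2, where $s_0$ depends only on the graph. Put $D_0=\Lambda$ and $D_t=D_{t-1}^{\,n+3}$, and use $\lambda=D_{t-1}^2$ in the $t$-th split of the stage. A cosine polynomial of degree $D$ has at most $(D+1)^n$ terms. For large $\Lambda$, all debts therefore have degree at most $D_t$ after $t$ splits.

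*Step 3: the first stage.* Before starting, replace each debt by $k$ copies of its $k$-th root. As $k$ grows, the root tends to 1 in $C^\infty$. We can therefore arrange that the cosine coefficients of every $\rho-1$ satisfy
$$\sum_i|c_i|^\theta\le2^{-s_0-1},\qquad\theta=2^{-s_0}.$$
Truncation preserves this bound. For $\alpha\le1/2$, a split turns a bound $\sum|c_i|^\alpha\le\eta$ into a bound $\sum|c_i|^{2\alpha}\le2\eta$ for each new debt. Hence all polynomial debts of the first stage have $\sum|c_i|\le1/2$. During its splits, the tables take values in a compact interval of $(0,\infty)$ that does not depend on $\Lambda$. Enlarge this interval by a factor of 2 at each end, and call the result $J$.

Later stages begin with at most $|K^*|$ debts, so one constant $s$ bounds the number of splits in every stage. Put $\gamma=(n+3)^s$. Run stages $k=0,1,\dots$ with parameters
$$\Lambda_{k+1}=\Lambda_k^{2\gamma+2}.$$

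*Step 4: derivatives.* Assume inductively that, up to the current operation:

- tables take values in $J$;
- debts and remainders take values in $[1/2,2]$;
- polynomial debts have $\sum|c_i|\le1/2$.

The constants below may depend on $P$, $f$ and the graph, but not on $k$ or $\Lambda_0$. Define
$$\nu_r(g)=\max_{1\le|\alpha|\le r}\|\partial^\alpha g\|_\infty^{1/|\alpha|}.$$
Consider functions with values in a fixed compact subset of $(0,\infty)$. By the product and chain rules, taking a product, a quotient or a partial integral increases the largest $\nu_r$ by at most a factor depending on $r$. A polynomial debt of degree $D$ has $\nu_r\le D$.

Let $\nu_{r,k}$ be the largest $\nu_r$ of a table or debt entering stage $k$. A stage has boundedly many operations, so $\nu_{r,k+1}\le C_r\max(\nu_{r,k},\Lambda_k^\gamma)$. The sequence $\Lambda_k$ grows doubly exponentially, and thus
$$\nu_{r,k+1}\le C_r^{k+1}(1+\nu_{r,0})\Lambda_k^\gamma\le C'_r\Lambda_k^{\gamma+1}=C'_r\Lambda_{k+1}^{1/2}. \tag{13}$$
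The bound $\nu_{r,0}\le C_r'\Lambda_0^{1/2}$ holds as well.

*Step 5: errors.* Call a quantity of stage $k$ *negligible* if it is uniformly $O(\Lambda_k^{-N})$ for every $N$.

By (13) and the decay of Fourier coefficients, the truncation error is $O(\Lambda_k^{n-r/2})$ for each $r>n$. It is therefore negligible.

Before the $t$-th split, every table and debt has $\nu_r=O(D_{t-1})$. The absolute values of all the coefficients of the $e_i$ in (12) have a bounded sum. Integrating by parts $r$ times in $x_v$ produces no boundary terms, by periodicity, and gives
$$|z-1|=O\big((D_{t-1}/\lambda)^r\big)=O(\Lambda_k^{-r}). \tag{14}$$
Thus every remainder differs negligibly from 1. Part 3 changes the tables negligibly, and the debts of stage $k+1$ differ negligibly from 1.

Since $\Lambda_{k+1}$ is a fixed power of $\Lambda_k$, these differences are also negligible at stage $k+1$. Negligibility survives square roots and sums of polynomially many terms. Consequently, at every stage after the first, the polynomial debts have negligible $\sum|c_i|$, and every factor applied to a table or to $h$ differs negligibly from 1. For large $\Lambda_0$, these estimates preserve the assumptions of Step 4, because $\sum_k\Lambda_k^{-1}$ is then small. This closes the induction.

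*Step 6: the limit.* At stage $k\ge1$, the logarithms of these factors are negligible, and their $C^{2r}$ norms are bounded by a fixed power of $\Lambda_k$ for each $r$. The interpolation inequality $\|g\|_{C^r}\le C\|g\|_\infty^{1/2}\|g\|_{C^{2r}}^{1/2}$ makes them negligible in every $C^r$. Hence the tables and the factors of $h$ converge in $C^\infty$ to positive limits, while the debts tend to 1. Equation 11 becomes $Pf=P'h$.

Finally, consider an integral $\int\varphi\prod_{v\notin Z}p'_v\,dx_{V\setminus Z}$ with $\varphi$ smooth. A split at a node of $Z$ does not change it. Any other split changes it negligibly, by the integration by parts used for (14), and so does part 3. This includes the first stage. The total change is $O(\sum_k\Lambda_k^{-1})$, which tends to zero as $\Lambda_0\to\infty$. ∎

**Proof [Theorem 6]** If $\tilde P$ is obtained from $P$ by smooth moves, then $f=P/\tilde P$ factorizes over $K^*$. Apply Proposition 12 to $\tilde P$ and $f$. ∎

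### A.3 Proof of Theorem 7

The query is computed from $\mu=\prod_{v\in W}p_v$. With $x_E$ and $x_Z$ fixed, each factor of $\mu$ either depends only on $x_R$ or does not depend on $x_R$. Multiplication by a positive function that does not depend on $x_R$ therefore leaves the query unchanged. By (3), a move multiplies $\mu$ by
$$\prod_{\text{runs }u_j,\dots,u_l}\frac{g_j(x_{B_j})}{g_{l+1}(x_{B_{l+1}})}. \tag{15}$$
Each end lies within the family of a node of $W$. An end that meets $R$ is thus contained in $R\cup E\cup Z$.

**Proposition 13** *Suppose that an end of a run meets $R$. If all variables are made binary, then some move along that chain changes the query for some positive tables.*

**Proof** We use the following published fact. On binary variables, every acyclic directed graph has positive tables whose conditional independences are exactly the d-separations (Meek, 1995). These are the separations in the moral graph of the relevant ancestral set (Lauritzen et al., 1990).

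Suppose that no move along the chain ever changes the query. Take the run $u_j,\dots,u_l$ with smallest $j$ that has an end meeting $R$. Put $T=B_j$ and $B=B_{l+1}$.

*Isolating the run.* Start with a nonconstant $g_0(x_{u_0})$, and let each $u_i$, $i<m$, be a noisy copy of $u_{i+1}$. Each $g_i$, $i\le m$, is then a nonconstant function of $x_{u_i}$ alone. Allow arbitrary small perturbations of the tables in $W$.

We can make $g_j$ equal any function $\psi(x_T)$ near its starting value. If $j=0$, we simply choose it. Otherwise we adjust the rows of the table of $u_{j-1}\notin W$. Likewise, if $l<m$, we can adjust the rows of the table of $u_{l+1}\notin W$ so that $g_{l+2}$ is constant.

In (15), later runs then contribute 1, and earlier runs do not involve $x_R$. Therefore the query is unchanged when $\mu$ is multiplied by $\psi(x_T)/g(x_B)$, where
$$g=\sum_{x_{u_j},\dots,x_{u_l}}\psi\prod_{i=j}^lp_{u_i}.$$
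This is a rational identity on an open set. It thus holds for all positive $\psi$ and all positive tables on $W$.

*Case 1: $B\cap R=\emptyset$.* Choose $t\in T\cap R$. The query is unchanged by every reweighting $\psi(x_t)$. This is impossible if $t\in Y$. If $t\notin Y$, it makes $t$ independent of $Y$ given $E$ for all tables, contradicting the cited fact.

*Case 2: $B\cap R\ne\emptyset$.* Fix $x_E$ and $x_Z$, and let $b$ range over the configurations of $B\cap R$. Take $\psi=\sigma+x_{u_j}$ with $\sigma>0$. Then $g=\sigma+c_b$, where $c_b$ is a polynomial in the table entries. When the nodes of the run copy $u_l$, we have $c_b=p_{u_l}(1\mid b)$. The $c_b$ are therefore distinct for almost all tables.

After reweighting, the mass of $(x_Y,x_E)$ is
$$\mu(x_Y,x_E)+\sum_b\frac{N_b(x_Y)}{\sigma+c_b},\qquad N_b(x_Y)=\sum\mu(x_W)\,(x_{u_j}-c_b),$$
where the last sum is over the $x_W$ that agree with $b$, $x_Y$ and $x_E$. As a vector indexed by $x_Y$, this mass is proportional to $q$ for every $\sigma$. The functions $1/(\sigma+c_b)$ are linearly independent, so every $N_b$ is proportional to $q$.

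No $N_b$ vanishes identically. To see this, relabel values so that all evidence equals 1. Extend $u_l\to\dots\to u_j$ to a directed path in $W$ ending in $Y\cup E$. Let each node of the path after $u_l$ copy its predecessor, and let all other nodes be fair coins. Then $c_b=1/2$. The path avoids $B$, so we can choose $x_Y$ equal to 1 on the path and consistent with $b$. This gives $N_b(x_Y)>0$.

For almost all tables, then, $q=N_b/\sum_{x_Y}N_b$ for every $b$. Within the table of $u_l$, the polynomial $N_b$ involves only the row indexed by $b$. There are at least two values of $b$, so $q$ does not depend on that table at all. This holds for every $x_E$.

Following Geiger et al. (1990), add a binary root as a parent of $u_l$. In the moral graph it is adjacent to $B\cap R$, and so it is connected to $Y$ avoiding $E$. By the cited fact, its two values give different queries for some tables. These values select two tables for $u_l$, which is a contradiction. ∎

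**Proof [Theorem 7]** If no end meets $R$, then by (15) no move changes the query. Theorem 5 gives part (a).

For part (b), take the example of Proposition 13. Represent its tables and its function $g_0$ by step functions that are constant on each half of $[0,\pi]$. Smooth them with an even periodic mollifier. By bounded convergence, we obtain a smooth population $P^*$ and a smooth $g_0$ whose move changes the query at some fixed arguments.

Let $\Delta(P)$ be the change at these arguments when the same move is applied to $P$. The set where $\Delta\ne0$ is open. Along the segment joining the tables of any $P$ to those of $P^*$, the function $\Delta$ is real analytic and is not identically zero. The set is therefore dense as well.

Let $P$ be in this set, let $q$ be its query, and let $\tilde P$ be the result of the move. Suppose that all smooth rivals of $P$ have query $q$. For every smooth $\varphi(x_Y,x_E)$, the function $\varphi-\int\varphi\,q\,dx_Y$ then has mean zero under each such rival, given $\mathrm{do}(x_Z)$. By Theorem 6, it also has mean zero under $\tilde P$. So $\tilde P$ has query $q$, contradicting $\Delta(P)\ne0$. ∎

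### A.4 Proof of Theorem 9

Suppose that $B\in K^*$ or that $B$ lies in the family of a loose node. By (3), any reweighted population $Pg(x_B)$ can be written as a smooth population times a function on a face of $K^*$. By Proposition 12, it then equals $P'h$ with $h$ factorizing over $\mathcal A$. Thus $\mathcal M$ is closed under such reweighting.

Otherwise, add a new node $o$ with parents $B$, and add the face $\{o\}$ to $\mathcal A$. Its reach can only be $\{o\}$, so the algorithm is unchanged on the old nodes, and $o$ is not loose. Choose a population $Pp_o$ for which Theorem 5 holds. Put $a=2+\cos x_o$ and $g=\int p_oa\,dx_o$.

If $\mathcal M$ were closed under reweighting by $g$, we would have $Pg=P'h$ with $h$ factorizing over $\mathcal A$. Then
$$P'\cdot(p_oa/g)=Pp_o\cdot a/h$$
would be a rival that changes the table of $o$. This contradicts Theorem 5.

If every node is loose, we can start from the uniform density and reweight on every family and every face of $\mathcal A$. This gives the whole hierarchical model. Conversely, the hierarchical model is closed under reweighting on each $\mathrm{pa}(v)$. If it equals $\mathcal M$, the first statement and Proposition 10 show that every $v$ is loose. ∎
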